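# The Price of Symmetric Trust: Limits of GIPO-Type Weights for Tabular Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

GIPO (Lu et al., 2026) multiplies each importance ratio ρ by a trust weight ω(ρ) that is symmetric, ω(ρ) = ω(1/ρ), and keeps ρω(ρ) bounded. We show that no weight with both properties is globally convergent. The setting is the expected update for tabular softmax policies, with exact advantages, no entropy bonus, and behavior probabilities bounded below. Every symmetric bounded weight converges to a suboptimal action of some three-armed bandit from an open set of initial policies. The obstruction is sharp: when ω(ρ)/ρ has a limit as ρ → 0, the update solves every bandit with distinct rewards if and only if that limit is infinite.

For the Gaussian weight we also determine the possible limit policies in finite discounted MDPs with all states sampled, apart from ties and borderline cases. They are the deterministic policies whose action beats the unweighted average action value in every state. These policies remain locally attracting under sampling noise for small constant step sizes. Removing the lower half of the Gaussian restores convergence in finite-horizon MDPs without ties and preserves the bound on ρω(ρ).

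## 1. Introduction

A learner that trains from replay must decide how much to trust a sample whose importance ratio is far from one. Smooth trust weights have become a common alternative to hard clipping, because they control large updates while leaving every sample a nonzero gradient.

GIPO (Lu et al., 2026) uses a Gaussian in the log-ratio. Its distinguishing principle is *symmetric trust*: the ratios k and 1/k receive the same weight. Its analysis gives a performance bound with additive slack and a concentration inequality. Neither says where the iterates go. One might hope to prove convergence to an optimal policy, perhaps after replacing the Gaussian by a better symmetric kernel.

We show that this is impossible when the behavior policies keep exploring. A bounded update requires the weight to decay at least as fast as 1/ρ for large ratios. Symmetry then forces it to decay at least as fast as ρ for small ratios. This is exactly the rate at which a rare good action can lose the ability to recover.

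All results concern tabular softmax policies and plain gradient updates, with no entropy bonus and with every state sampled at a rate bounded below. Unless stated otherwise, they concern the expected update with exact advantages. The paper makes three contributions.

- **An exact condition for convergence.** Suppose behavior probabilities are bounded below. If ω(ρ)/ρ → ∞ as ρ → 0, the update solves every finite-horizon MDP without ties. If ω(ρ) = O(ρ), it fails on a three-armed bandit. With many arms it can then converge to a reward near 0, although a third of its samples are of an action with reward 1. The failure covers every symmetric bounded weight (Section 5.1).

- **The attractors of GIPO.** Under such behavior policies, or under sampling at a temperature above one, every deterministic policy that beats the average action in each state attracts GIPO. This also holds for stochastic updates with small constant steps. Conversely, with behavior probabilities bounded below, no trust weight converges to a tie-free policy that is below average in some state (Section 5.2). In that setting, symmetric bounded weights also cannot approach a deterministic policy faster than $t^{-1/2}$ (Section 5.3).

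- **Failure caused by staleness alone.** On an explicit bandit, GIPO can start on-policy, replay only its own checkpoints, and converge to a suboptimal action. For large $t$, it suffices that the checkpoints replayed at time $t$ date from before $t^{0.99}$. With bounded lag it converges on every bandit with distinct rewards (Section 6.2).

## 2. Related Work

### 2.1 Truncated and Smooth Ratio Control

Truncated importance sampling (Ionides, 2008), Retrace (Munos et al., 2016) and V-trace (Espeholt et al., 2018) damp only large ratios. SAPO (Gao et al., 2025), VESPO (Shen et al., 2026) and GIPO use smooth weights that also damp small ratios. Chen et al. (2026) observe that good samples with small ratios are starved of gradient, and design a kernel to counter this. Cao et al. (2026) give necessary conditions for the optimal policy to be stationary under an off-policy update.

Every weight considered here keeps the optimum stationary. We ask when the optimum is reached, and find the decay rate at which starvation becomes permanent.

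### 2.2 Convergence of Softmax Updates

On-policy softmax policy gradient converges globally, with error O(1/t) (Agarwal et al., 2021; Mei et al., 2020). Mei et al. also show how bad actions can temporarily reinforce a mediocre one. Our examples use their pattern of good, mediocre and bad actions.

Mei and Osband (2026) study escape from such corners under a gate built from advantage and surprisal. Equation (3) below is the general gated drift that they also use. Arnal et al. (2025) describe the possibly suboptimal limits of off-policy REINFORCE *without* importance ratios. Wang et al. (2026) prove convergence in bandits for reward-weighted updates with periodically refreshed data.

These works analyze particular update rules, whereas we give a necessary and sufficient condition over a class of ratio weights. Our convergence proof does not assume that the return is monotone. The conservation of the sum of the logits is standard, as are Lyapunov arguments for softmax bandits (Walton, 2020; Lattimore, 2026).

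## 3. Preliminaries

### 3.1 MDP and Softmax Policies

Consider a finite discounted MDP with $K\ge2$ actions per state, scaled so that $0\le Q_\pi\le1$ for every policy. A terminal state, if present, carries no parameters and is ignored. Policies are tabular, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, and $A_\pi=Q_\pi-V_\pi$.

The MDP is *finite-horizon* if its states can be ordered so that each transition moves forward or terminates. A *bandit* has one state and $Q_\pi=r$. A policy $\pi$ is *tie-free* if $Q_\pi(s,\cdot)$ has distinct entries at every state.

### 3.2 Replay

At each training time $t$, a *replay process* specifies a joint law for a state $s$ and a behavior policy $\mu$. The action is then drawn from $\mu(\cdot|s)$. The law may depend on the training history. We assume throughout that its state marginal satisfies $d_t(s)\ge d_{\min}>0$.

The process has *floor* $c>0$ if every replayed policy satisfies $\mu(a|s)\ge c$. A fixed full-support behavior policy has a floor. So do actors that mix a checkpoint with a fixed amount of uniform exploration, at any lag, including zero.

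### 3.3 Trust-Weighted Updates

A *trust weight* is a continuous function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$ that is nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. Its *multiplier* is $m(\rho)=\rho\,\omega(\rho)$. GIPO uses

$$\omega_\sigma(\rho)=\exp\Big(-\frac{\log^2\rho}{2\sigma^2}\Big),\qquad \sup_\rho m(\rho)=e^{\sigma^2/2}.$$

As in GIPO, no gradient passes through the weight. The expected update is the flow

$$\dot\theta=\mathbb E\big[m(\rho)\,A_{\pi_t}(s,a)\,\nabla_\theta\log\pi_t(a|s)\big],\qquad \rho=\frac{\pi_t(a|s)}{\mu(a|s)}.\tag{1}$$

Our statements apply to every locally absolutely continuous solution with finite initial logits. Differential relations hold almost everywhere.

## 4. Symmetric Trust Weights

### 4.1 Symmetry and the Lower Tail

Call $\omega$ *symmetric* if $\omega(\rho)=\omega(1/\rho)$, and *bounded* if $m\le M$ for some $M$. A symmetric weight satisfies $\omega(\rho)/\rho=m(1/\rho)$. Every symmetric bounded weight therefore obeys

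$$\omega(\rho)\le M\rho\qquad\text{for all }\rho>0.\tag{2}$$

### 4.2 The Update in Reciprocal Coordinates

Fix a state and omit it from the notation. Put

$$w_a=\mathbb E[\omega(\pi_a/\mu_a)\mid s],\qquad g_a=w_aA_a,\qquad B=\sum_a\pi_ag_a .$$

Since $\nabla\log\pi_a=e_a-\pi$, the flow reads

$$\dot\theta_a=d_t\,\pi_a(g_a-B).\tag{3}$$

The logits have a constant sum, which we may take to be zero.

**Lemma 4.1.** Let $x_a=e^{-\theta_a}$ and $Z=\sum_a1/x_a$. Define a clock by $\dot\tau=d_t/Z$, and let primes denote derivatives in $\tau$. Then

$$x_a'=B-g_a,\qquad (x_a-x_k)'=g_k-g_a,\qquad \prod_ax_a=1 .\tag{4}$$

Moreover, $\min_ax_a\le1$, $\pi_a\le1/x_a$, and $\tau\to\infty$. If all $x_a$ stay bounded, then all $\pi_a$ stay bounded away from zero.

*Proof.* Equation (4) follows from (3) and $x_a\pi_a=1/Z$. The product constraint gives $\min_a x_a\le1$, so $Z\ge1$ and $\pi_a\le1/x_a$. It also turns upper bounds on all coordinates into positive lower bounds. If $\tau$ were bounded, then $|x_a'|\le2$ would bound all coordinates, and hence $Z$. But then $\dot\tau$ would be bounded below, a contradiction. ∎

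The following intuition explains the results. Suppose one action has probability $1-P$, with $P$ small. When its advantage is positive and of order $P$, it lowers each other logit at a rate of order $\pi_aP$ through the term $B$. The samples of action $a$ itself move that logit at a rate of order $\pi_a\omega(\rho_a)$.

If $\omega(\rho)\ll\rho$, the first effect dominates. It lowers the more likely alternatives faster and so equalizes them, whatever their rewards. The leading action is then compared only with their unweighted average.

### 4.3 A One-Sided Alternative

Define

$$\omega_\sigma^+(\rho)=\omega_\sigma(\max\{\rho,1\}).$$

This is a continuously differentiable relative of one-sided truncation. Its multiplier is still at most $e^{\sigma^2/2}$, and $0\le1-\omega_\sigma^+\le1-\omega_\sigma$. The two estimates on the weight that Lu et al. use, their Lemmas 5.1 and 5.3, therefore hold for it unchanged.

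## 5. Theory Foundation

Complete proofs are in Appendix A.

### 5.1 An Exact Condition for Global Convergence

**Theorem 5.1 (Convergence).** Let $\omega$ be a trust weight. Assume one of the following:

1. The replay process has a floor, and $\omega(\rho)/\rho\to\infty$ as $\rho\to0$.
2. For a fixed $T$, every policy replayed at time $t$ is a checkpoint $\pi_{t'}$ with $t-T\le t'\le t$.

In a finite-horizon MDP whose optimal policy is tie-free, the flow converges to that policy from every initialization. In any finite discounted MDP, it cannot converge to a suboptimal tie-free policy.

**Theorem 5.2 (Failure of every symmetric bounded weight).** Let the trust weight $\omega$ satisfy (2). Fix $K=n+2\ge3$ and $c\in(0,1/3]$, and set

$$\kappa=\min_{[1/2,\,1/c]}\omega,\qquad \Lambda=\frac{8M}{c\kappa},\qquad \eta=\frac{\Lambda^2}{\Lambda^2+n}.$$

Consider the bandit $r=(1,\eta,0,\dots,0)$. Suppose every replayed policy has $\mu_1,\mu_2\ge c$ and $\mu_b\ge c/n$ for $b\ge3$. If

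$$\pi_0(1)<\min_{b\ge3}\pi_0(b)\quad\text{and}\quad \pi_0(2)>\max\{\eta,1/2\},$$

then $\pi_t(2)\to1$.

With $K=3$, one bandit and one open set of initial policies defeat every replay process with floor $c$. With $c=1/3$ and $K\to\infty$, the limiting reward is $\eta=O(1/K)$, although one third of the samples are of the optimal action.

Call $\omega$ *globally convergent* if the flow converges to the best action in every bandit with distinct rewards, from every initialization, under every replay process with a floor.

**Corollary 5.3.** No symmetric bounded trust weight is globally convergent. If $\omega(\rho)/\rho$ has a limit in $[0,\infty]$ as $\rho\to0$, then $\omega$ is globally convergent if and only if that limit is infinite. For a symmetric weight with such a limit, this happens if and only if the multiplier is unbounded.

*Proof.* Symmetric bounded weights satisfy (2), and so does any trust weight for which the limit is finite. Theorem 5.2 with $K=3$ applies to both. An infinite limit is covered by Theorem 5.1. The last claim follows from $\omega(\rho)/\rho=m(1/\rho)$. ∎

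### 5.2 The Attractors of GIPO

For a deterministic policy $\bar\pi$ that plays $i(s)$ in state $s$, define its *margin over the average* by

$$G(s)=Q_{\bar\pi}(s,i(s))-\frac1{K-1}\sum_{j\ne i(s)}Q_{\bar\pi}(s,j).$$

We measure proximity to $\bar\pi$ by $W(\theta)=\sum_s(F_s+H_s)$, where

$$F_s=\sum_{j\ne i(s)}e^{\theta_{s,j}-\theta_{s,i(s)}},\qquad H_s=\max_{j,k\ne i(s)}(\theta_{s,j}-\theta_{s,k}).$$

The *stochastic update* with step size $h$ adds to $\theta$ the average of $h\,m(\rho)\hat A\,\nabla\log\pi(a|s)$ over a batch of any size drawn from the replay process. We assume $|\hat A|\le A_{\max}$ for some $A_{\max}\ge1$. We also assume that $\hat A$ has mean $A_\pi(s,a)$ given the past and $(s,\mu,a)$.

**Theorem 5.4 (Limit policies).** Consider any finite discounted MDP.

**(a)** Let $\omega=\omega_\sigma$, and let $\bar\pi$ be deterministic with $G(s)>0$ in every state. Suppose the replayed policies satisfy $\mu(a|s)\ge c\,\pi_t(a|s)^\beta$ for some $c>0$ and $\beta\in[0,1)$. Then there are $W_0,h_0>0$ such that, whenever $W(\theta_0)<W_0$:

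- the flow converges to $\bar\pi$;
- the stochastic update with any constant step $h\le h_0$ converges to $\bar\pi$ with probability at least $1-W(\theta_0)/W_0$.

**(b)** Let $\omega$ be any trust weight, and let the replay process have a floor. If the flow converges to a tie-free policy $\bar\pi$, then $\bar\pi$ is deterministic and $G(s)\ge0$ in every state. In particular, $V_{\bar\pi}\ge V_{\mathrm{unif}}$, where unif is the uniformly random policy.

The condition in (a) includes floors, with $\beta=0$. It also includes sampling from the current policy at temperature $1/\beta>1$, with $c=1/K$.

The initial condition arises naturally after imitation learning. A label-smoothed copy $(1-\epsilon)\bar\pi+\epsilon\cdot\mathrm{unif}$ has $W=O(\epsilon)$. Started there, stochastic GIPO returns to $\bar\pi$ with probability $1-O(\epsilon)$, however suboptimal $\bar\pi$ is.

Apart from ties and zero margins, the Gaussian thus admits every limit that any trust weight admits. The guarantee in (b) is sharp for it. In the bandit $(1,\eta,0,\dots,0)$, action 2 attracts GIPO whenever $\eta>1/(K-1)$. Its gain over the uniform policy tends to zero as $\eta\downarrow1/(K-1)$. Perturbing the zero rewards slightly makes this example tie-free.

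### 5.3 Convergence Rate

Symmetry has a cost even in runs that approach the optimum.

**Proposition 5.5.** Let the replay process have floor $c$.

**(a)** If the trust weight satisfies (2), then for every state and action,

$$1-\pi_t(a|s)\ge\Big((1-\pi_0(a|s))^{-2}+8Mt/c\Big)^{-1/2}.$$

In a bandit with a unique best action, the suboptimality is therefore $\Omega(t^{-1/2})$.

**(b)** With $\omega_\sigma^+$, in a finite-horizon MDP whose optimal policy is tie-free, every suboptimal action has probability $O(1/t)$.

## 6. Analytic Examples and Results

### 6.1 Comparison of Weights

Any two of symmetry, boundedness and global convergence can be achieved together. The third row shows that logarithmic growth of the multiplier is already enough for convergence.

| Weight $\omega(\rho)$ | Symmetric | Bounded | Globally convergent |
|---|---|---|---|
| GIPO, $\omega_\sigma$ | yes | yes | no |
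| $\min\{\rho,1/\rho\}$ | yes | yes | no |
| $\min\{\rho,1/\rho\}(1+\lvert\log\rho\rvert)$ | yes | no | yes |
| One-sided Gaussian, $\omega_\sigma^+$ | no | yes | yes |
| Truncation, $\min\{1,M/\rho\}$ with $M\ge1$ | no | yes | yes |
| SAPO with one temperature $\alpha$, $\operatorname{sech}^2(\alpha(\rho-1)/2)$ | no | yes | yes |

The proof of Theorem 5.2 uses only $0<\omega(\rho)\le M\rho$ and $\omega\ge\kappa$ on $[1/2,1/c]$. It allows the weight to depend on the sign of the advantage. It therefore also covers Advantage-Aware GIPO, as well as VESPO's default multipliers $\rho^2e^{3(1-\rho)}$ and $\rho^3e^{2(1-\rho)}$ when they are used in (1).

### 6.2 Fresh and Stale Checkpoints

We now remove all added exploration. At time $t$ the learner replays $\pi_{t'}$, where $t'\in[0,t]$ is drawn from a measurable schedule fixed in advance. Training thus starts on-policy. Theorem 5.1 covers bounded lag, and the next result covers growing lag.

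**Theorem 6.1 (Failure from staleness alone).** Fix $\sigma>0$, $K=n+2\ge3$, $\eta\in(1/(K-1),1)$ and $\lambda>2(n+1)/n$. Suppose that, for all large $t$, the schedule uses only checkpoints with

$$t'\le t\,e^{-\lambda\sigma\sqrt{\log t}}.$$

On the bandit $(1,\eta,0,\dots,0)$, start the GIPO flow from

$$\pi_0\propto\big(\delta,\,1,\,\tfrac1{2n},\dots,\tfrac1{2n}\big).$$

For all sufficiently small $\delta>0$, it converges to action 2.

The hypothesis holds if only $\pi_0$ is replayed. It also holds if $t'\le t^{\beta}$ for a fixed $\beta<1$ and all large $t$, which allows the behavior policy to be refreshed forever.

## 7. Conclusion and Future Work

For tabular softmax policies with exploring behavior, GIPO cannot be given a global convergence guarantee while keeping both symmetric trust and a bounded multiplier. The deciding quantity is $\omega(\rho)/\rho$ near zero. Dropping the lower half of the Gaussian removes the obstruction without weakening the original estimates on the weight.

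These results are consistent with the bounds of Lu et al., which allow additive slack. They do not cover their experiments, which use neural networks, AdamW and finite buffers, or the entropy bonus in their objective. We leave open whether Theorem 5.1 extends to global convergence in all discounted MDPs, and whether the staleness condition in Theorem 6.1 is sharp.

## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Arnal, C., Narozniak, G., Cabannes, V., Tang, Y., Kempe, J., and Munos, R. Asymmetric REINFORCE for off-policy reinforcement learning. arXiv:2506.20520, 2025.
- Cao, H., Yuan, Y., and Xie, T. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- Chen, Y., Ban, Y., and Hsieh, C.-J. ReSPO: Reshaped sequence policy optimization for gradient starvation in off-policy learning. arXiv:2609.35433, 2026.
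- Espeholt, L., et al. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*, 2018.
- Gao, C., et al. Soft adaptive policy optimization. arXiv:2511.20347, 2025.
- Ionides, E. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.
- Lattimore, T. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.
- Lu, C., Zhang, Z., Wang, S., Lin, Q., Sun, B., and Liu, Y. GIPO: Gaussian importance sampling policy optimization. arXiv:2603.03955, 2026.
- Mei, J., and Osband, I. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. Safe and efficient off-policy reinforcement learning. arXiv:1606.02647, 2016.
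- Shen, G., Zhao, C., Cheng, X., Huang, L., and Yu, X. VESPO: Variational sequence-level soft policy optimization for off-policy LLM training. arXiv:2602.10693, 2026.
- Walton, N. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.
- Wang, Z., Chen, Y., Li, Y., and Ding, B. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.

## Appendix A. Additional Proofs

Integrals are taken in $\tau$, up to infinity, unless stated otherwise. We repeatedly use the following elementary fact.

**(E)** Let $f$ be locally absolutely continuous. If $f'$ is at most a nonnegative integrable function whenever $f$ exceeds a fixed level, then $f$ is bounded above.

### A.1 Comparison of the Weights

With floor $c$, the ratio of action $a$ lies in $[\pi_a,\pi_a/c]$. Put $\varphi=\omega$ on $(0,1]$ and $\kappa=\omega(1/c)$. Monotonicity on either side of 1 gives

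$$\kappa\varphi(\pi_a)\le w_a\le1,\qquad w_k\le w_a/\kappa\ \text{ whenever }\pi_k\le c\,\pi_a.\tag{5}$$

For the second inequality, note that $\rho_k\le\pi_a\le1$, so $w_k\le\omega(\pi_a)$.

With lag at most $T$, equation (3) gives $|\frac{d}{dt}\log\pi_a|\le4$. All ratios then lie in $[e^{-4T},e^{4T}]$, so (5) holds with $\varphi\equiv1$, $c=1$ and some $\kappa>0$.

**Lemma A.1.** Under (5), if $x_a$ is bounded, then $\int w_a=\infty$.

*Proof.* Suppose $x_a\le Y$ and $\int w_a<\infty$. Whenever $x_k-x_a\ge Y/c$, we have $\pi_k\le c\pi_a$, and so

$$(x_k-x_a)'=g_a-g_k\le(1+1/\kappa)w_a .$$

By (E), every $x_k$ is bounded. Lemma 4.1 and (5) then bound $w_a$ away from zero, contradicting its integrability. ∎

### A.2 Proof of Theorem 5.1

Under either hypothesis, (5) holds with a positive nondecreasing $\varphi$ such that $\varphi(p)/p\to\infty$ as $p\to0$.

Fix a state at which $Q_{\pi_t}(s,\cdot)$ converges to a vector with distinct entries. Label the actions from best to worst. We claim that $\pi_1\to1$.

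After discarding an initial time interval, consecutive action values differ by at least some $\Delta\in(0,1]$. Put $R_j=\sum_{k>j}\pi_k$ and $D_j=x_j-x_1$. Then

$$A_1\ge\Delta(1-\pi_1),\qquad A_j\le R_j-\Delta\pi_1\quad(j\ge2),\qquad D_j'=g_1-g_j .\tag{6}$$

**Step 1: the region $\pi_1>1-\Delta/2$.** In this region, $A_j<0$ and $D_j>0$ for all $j\ge2$. Hence $B\le g_1$, so $x_1$ is nonincreasing, while $D_j'\ge g_1>0$. Each ratio $x_j/x_1=1+D_j/x_1$ increases. Thus $\pi_1$ increases, and the region is never left.

If the limit of $\pi_1$ were below 1, then $g_1$ would be bounded away from zero. Every $D_j$ would diverge, forcing $\pi_j\le1/x_j\to0$, a contradiction. The claim therefore holds if the region is ever entered.

Assume from now on that it is never entered. Then $g_1\ge\Delta^2w_1/2$.

**Step 2: $\int w_1=\infty$.** Suppose not. Since $\varphi(p)/p$ is bounded away from zero on $(0,1]$, we also have $\int\pi_1<\infty$.

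We show by downward induction that each $D_j$ is bounded below. Suppose $D_k\ge-C$ for all $k>j$, with $C>0$. This is vacuous for $j=K$. Whenever $-D_j\ge2C$, we have $x_1\ge2C$, and hence $x_k\ge x_1/2$ for all $k>j$. At those times,

$$(-D_j)'=g_j-g_1\le R_j\le2K\pi_1 .$$

By (E), $D_j$ is bounded below.

Since $\min_ax_a\le1$, it follows that $x_1$ is bounded. This contradicts Lemma A.1.

**Step 3: every $D_j$ with $j\ge2$ diverges.** We again use downward induction. Suppose $D_k\to\infty$ for all $k>j$. Then $R_j\to0$, and eventually $R_j\le K\pi_1$.

At any time when $g_j>0$, (6) gives $\pi_1<R_j/\Delta$, which tends to zero. Since $\varphi(p)/p\to\infty$, all sufficiently late times of this kind satisfy

$$g_j\le K\pi_1\le\kappa\Delta^2\varphi(\pi_1)/4\le g_1/2 .$$

Thus $D_j'\ge g_1/2$ at all late times, and Step 2 gives $D_j\to\infty$.

Consequently $\pi_1\to1$, contradicting the assumption made after Step 1. This proves the claim.

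**Step 4: from one state to the MDP.** In a finite-horizon MDP, proceed backward through the states. Once the policy converges to the optimum at all later states, $Q_{\pi_t}(s,\cdot)\to Q^*(s,\cdot)$, and the claim applies at $s$.

In a discounted MDP, suppose $\pi_t$ converges to a tie-free policy $\bar\pi$. Then $Q_{\pi_t}\to Q_{\bar\pi}$. By the claim, $\bar\pi$ is greedy for its own action values, so it is optimal. ∎

### A.3 Proof of Theorem 5.2

Put $L=M/c$, so that $\Lambda=8L/\kappa\ge2$. Put $\Delta=1-\eta=n\eta/\Lambda^2$. For $b\ge3$, define

$$R=\sum_{b\ge3}\pi_b,\qquad u=x_1-x_2,\qquad v_b=x_b-x_2,\qquad v=\max_bv_b .$$

Consider the open region

$$\pi_2>\max\{\eta,1/2\},\qquad v<\Lambda u .$$

It contains the initial policy, at which $0<v<u$.

**Step 1: estimates in the region.** We have $x_b\le\Lambda x_1$ for every $b$, so $\pi_1\le\Lambda R/n$ and $\Delta\pi_1\le\eta R/\Lambda$. Also $R\le\Delta$. Therefore

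$$A_2=\eta R-\Delta\pi_1\in[\eta R/2,\ \eta R],\qquad 0<A_1=\Delta\pi_2+R\le2\Delta,\qquad -\eta\le A_b<0 .$$

The ratio of action 2 lies in $[1/2,1/c]$, so $\kappa\le w_2\le L$. By (2), $w_1\le L\pi_1$. It follows that

$$\kappa\eta R/2\le g_2\le L\eta R,\qquad 0<g_1\le2L\Delta\pi_1\le\kappa\eta R/4 .$$

An action $b$ with $v_b=v$ has $\pi_b\le R/n$, and hence $w_b\le nL\pi_b\le LR$. Equation (4) now gives

$$\kappa\eta R/4\le u'\le L\eta R,\qquad v_b'\ge\kappa\eta R/2\ \text{ for all }b,\qquad v'\le2L\eta R\le\Lambda u' .\tag{7}$$

**Step 2: invariance.** By (7), $\Lambda u-v$ is nondecreasing, and $u$ and all $v_b$ increase. The product constraint then forces $x_2$ to decrease. Hence every $x_j/x_2$ with $j\ne2$ increases, and so does $\pi_2$. The trajectory stays in the region.

**Step 3: convergence.** If $\int R<\infty$, then (7) bounds $u$ and $v$, and hence all coordinates. Lemma 4.1 would then bound $R$ away from zero, a contradiction. So $\int R=\infty$. By (7), $u$ and all $v_b$ diverge, which gives $\pi_2\to1$. ∎

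### A.4 Proof of Theorem 5.4(a)

Write $M=e^{\sigma^2/2}$, $G_0=\frac12\min_sG(s)$ and $\kappa=\min_{[1/2,1/c]}\omega_\sigma$. At a state $s$, put $i=i(s)$ and $P_s=1-\pi_i$. We omit the subscript $s$ when the state is fixed. Note that $P\le F$.

**Step 1: choice of constants.** As $W\to0$, we have $Q_\pi\to Q_{\bar\pi}$, and $\pi_j/P\to1/(K-1)$ for each $j\ne i$. Since $A_i=\sum_{j\neq i}\pi_j(Q_i-Q_j)$, we can choose $W_0\le1/2$ so that $W<W_0$ implies

$$A_i\ge G_0P\quad\text{in every state.}$$

There we also have $\pi_i\ge1/2$ and $\rho_i\in[1/2,1/c]$.

For each $N$, the Gaussian multiplier satisfies $m(\rho)\le C_N\rho^N$ for all $\rho>0$. Since $\rho_j\le\pi_j^{1-\beta}/c$, taking $N=4/(1-\beta)$ gives $m(\rho_j)\le CP^4$ for $j\ne i$. Decrease $W_0$ and choose $h_0$ so that

$$6A_{\max}CW_0\le\kappa G_0/8,\qquad h_0MA_{\max}\le1/2,\qquad 4h_0M^2A_{\max}^2\le\kappa G_0/4 .$$

Fix $\theta$ with $W<W_0$, and condition on the past and on $(s,\mu)$. A single sample changes the logits at $s$ by $\xi(e_a-\pi)$, where $\xi=h\,m(\rho)\hat A$ and $|\xi|\le1/2$. Let $F^+$, $H^+$ and $W^+$ denote the values after this step.

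**Step 2: samples of action $i$.** We have

$$\mathbb E[\xi\mathbf 1_{a=i}]=h\pi_i\omega_\sigma(\rho_i)A_i\ge h\kappa G_0P/2 .$$

Such a sample multiplies the $j$th term of $F$ by $e^{-\xi(P+\pi_j)}$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain

$$\mathbb E[(F^+-F)\mathbf 1_{a=i}]\le\Big(-\frac{h\kappa G_0}{2}+4h^2M^2A_{\max}^2\Big)P^2F\le-\frac{h\kappa G_0}{4}P^3 .$$

Each other logit is transformed by $y\mapsto y-\xi e^y/Z$. This map is increasing on $\{e^y\le Z\}$, so their order is preserved. Consequently

$$H^+=H-\xi\Big(\max_{j\ne i}\pi_j-\min_{j\ne i}\pi_j\Big),$$

and therefore $\mathbb E[(H^+-H)\mathbf 1_{a=i}]\le0$.

**Step 3: samples of other actions.** Each logit moves by at most $|\xi|\le hA_{\max}CP^4$. Thus $H$ increases by at most $2|\xi|$, and $F$ increases by at most $F(e^{2|\xi|}-1)\le4|\xi|$. The total increase is at most $h\kappa G_0P^3/8$.

Combining Steps 2 and 3 and averaging over $(s,\mu)$ gives

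$$\mathbb E[W^+\mid\text{past}]\le W-hc_0\sum_sP_s^3,\qquad c_0=\kappa G_0d_{\min}/8 .\tag{8}$$

Because $W$ is convex, (8) also holds for a step averaged over a batch.

**Step 4: the stochastic update.** Stop the process when $W$ first reaches or exceeds $W_0$. By (8), the stopped value of $W$ is a nonnegative supermartingale. The maximal inequality bounds the probability of stopping by $W(\theta_0)/W_0$.

Summing (8) shows that the total of $\sum_sP_s^3$ over all steps before stopping has finite expectation. On the event of never stopping, every $P_s$ therefore tends to zero almost surely.

**Step 5: the flow.** Apply (8) with exact advantages. Jensen's inequality gives $W(\theta+h\dot\theta)\le W(\theta)-hc_0\sum_sP_s^3$ for all small $h$. Since $W$ is locally Lipschitz, it follows that $\dot W\le-c_0\sum_sP_s^3$. Hence $W$ stays below $W_0$, and $\int_0^\infty P_s^3\,dt<\infty$. Each $P_s$ is Lipschitz in $t$, so it tends to zero. ∎

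### A.5 Proof of Theorem 5.4(b)

Fix a state. Its action values converge to $Q_{\bar\pi}(s,\cdot)$.

**Step 1: the limit is deterministic.** Otherwise, let $a$ and $k$ be the best and worst actions in the support of $\bar\pi(\cdot|s)$. Their limiting advantages are positive and negative, respectively. By (5), $(x_k-x_a)'=g_a-g_k$ is eventually at least a positive constant. Then $\pi_k\le1/x_k\to0$, a contradiction.

Let $i$ be the limiting action, and suppose $G(s)<0$. Let $\mathcal U$ and $\mathcal L$ be the sets of actions with limiting values above and below that of $i$. Put

$$\alpha_+=\sum_{a\in\mathcal U}(Q_a-Q_i),\qquad \alpha_-=\sum_{k\in\mathcal L}(Q_i-Q_k).$$

Then $\alpha_+-\alpha_-$ converges to a positive number, and $\mathcal U$ is nonempty. For some $\Delta>0$ and all late times, $x_i=\min_ax_a\le1$ and

$$Q_a-Q_i\ge\Delta,\qquad g_a\ge\Delta w_a,\qquad (x_k-x_a)'\ge\Delta w_a\qquad(a\in\mathcal U,\ k\in\mathcal L).\tag{9}$$

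**Step 2: better actions have bounded coordinates.** Let $Y=\max_{a\in\mathcal U}x_a$. By (9), there is a constant $C\ge0$ with $x_k\ge Y-C$ for all $k\in\mathcal L$. Thus, at late times and whenever $Y$ exceeds a large constant $Y_0$,

$$ZA_i=\sum_j\frac{Q_i-Q_j}{x_j}\le\frac{\alpha_-}{Y-C}-\frac{\alpha_+}{Y}<0 .$$

Fix $a\in\mathcal U$. Whenever $x_a-x_i>Y_0$, we get $(x_a-x_i)'=g_i-g_a<0$. By (E), $x_a$ is bounded.

**Step 3: contradiction.** Lemma A.1 gives $\int w_a=\infty$. By (9), $x_k\to\infty$ for every $k\in\mathcal L$. Eventually, therefore,

$$ZA_i\le\sum_{k\in\mathcal L}\frac1{x_k}-\frac{\Delta}{x_a}<0 .$$

From then on $(x_a-x_i)'\le-\Delta w_a$, so $x_a-x_i\to-\infty$. This is impossible. Hence $G(s)\ge0$.

The inequality $G(s)\ge0$ is equivalent to $V_{\bar\pi}(s)\ge K^{-1}\sum_aQ_{\bar\pi}(s,a)$. Iterating the monotone Bellman operator of the uniform policy gives $V_{\bar\pi}\ge V_{\mathrm{unif}}$. ∎

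### A.6 Proof of Proposition 5.5

**(a)** Let $P=1-\pi_a$ and $L=M/c\ge1$. We have $|g_a|\le P$, and $|g_j|\le L\pi_j\le LP$ for $j\ne a$. Hence $|B|\le LP$.

By (3), $|\dot\theta_j|\le2L\pi_jP$ for $j\neq a$. Conservation of the logit sum gives $|\dot\theta_a|\le2LP^2$. Therefore

$$|\dot P|=\pi_a\Big|\sum_{j\ne a}\pi_j(\dot\theta_a-\dot\theta_j)\Big|\le4LP^3 .$$

Integrating $\frac{d}{dt}P^{-2}\le8L$ proves the bound.

**(b)** By Theorem 5.1, at each state the optimal action, labeled 1, has $\pi_1\to1$. For $\omega_\sigma^+$, (5) gives $w_j\ge\kappa$. So $-g_j$ is eventually at least a positive constant for each $j\ne1$. Step 1 of A.2 shows that eventually $x_1$ is nonincreasing and $D_j>0$. Hence

$$\frac{d}{dt}\frac{x_j}{x_1}\ge\frac{\dot D_j}{x_1}=d_t\pi_1(g_1-g_j),$$

and the right side is eventually at least a positive constant. Thus $\pi_j\le x_1/x_j=O(1/t)$. ∎

### A.7 Proof of Theorem 6.1

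The right side of (1) is bounded and locally Lipschitz in the past trajectory, uniformly in $t$. The solution is therefore unique. By symmetry, the zero-reward actions keep a common probability $q$. Let $b$ denote any one of them.

Here we normalize the logits by $x(0)=(1/\delta,1,2n,\dots,2n)$. Equation (4) still holds, with a different constant product. Put $y=\delta x_1$ and $z=x_b/x_2=\pi_2/q$. Conservation of the product gives $yx_2^{n+1}z^n=(2n)^n$, and hence

$$\frac{\pi_1}{\pi_2}=\delta\,y^{-\frac{n+2}{n+1}}\Big(\frac{2n}{z}\Big)^{\frac n{n+1}}.\tag{10}$$

In the variables $(\log y,\theta_2,\theta_b)$, we have

$$Z=\delta/y+e^{\theta_2}+ne^{\theta_b},\qquad \pi_1=\frac{\delta}{yZ},\qquad \rho_1=\frac{y(t')Z(t')}{y(t)Z(t)} .$$

The equations thus extend to $\delta=0$ and are locally Lipschitz in $\delta$ as well. At $\delta=0$, action 1 is absent and $y\equiv1$. By Grönwall's inequality, the solutions converge to this limiting solution as $\delta\to0$, uniformly on bounded time intervals.

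**Step 1: decay of stale weights.** Let $\epsilon_t=2e^{-\lambda\sigma\sqrt{\log t}}$ and $\nu=n/(2n+2)<1/2$. For large $t$, every replayed time satisfies $(1+t')/(1+t)\le\epsilon_t$. Since $\lambda\nu>1$, for every constant $C$,

$$\sup_{\rho\le C\epsilon_t^{\nu}}\omega_\sigma(\rho)=t^{-\lambda^2\nu^2/2+o(1)}=o(t^{-1/2}).\tag{11}$$

**Step 2: the system with $\delta=0$.** Equation (3) gives

$$\dot z=(n+1)\pi_2^2(g_2-g_b),\qquad g_2=w_2\eta nq,\qquad g_b=-w_b\eta\pi_2 .$$

So $z$ increases from $2n$, which gives $\pi_2\ge2/3$ and $w_2\ge\omega_\sigma(2)$. For positive constants $c_1,C_1$, we obtain

$$c_1/z\le\dot z\le C_1(1/z+w_b).$$

The lower bound shows that $f(t)=z(t)/\sqrt{1+t}$ is bounded away from zero.

Consider a late time at which $f$ equals its running maximum. Then $\rho_b\le2z(t')/z(t)\le2\sqrt{\epsilon_t}$ for every replayed $t'$. By (11), $\dot z\le C_2/\sqrt{1+t}$ for a constant $C_2$, and so

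$$\dot f\le\frac{C_2-f/2}{1+t}.$$

At late times the running maximum therefore cannot increase while it exceeds $2C_2$. Thus $f$ is also bounded above.

**Step 3: a pointwise estimate for $\delta>0$.** Since $n\eta>1-\eta$, we can choose $\zeta>0$ with $G_1=n\eta-(1+\zeta)(1-\eta)>0$. Suppose that at some time

$$\pi_2\ge\tfrac12,\quad w_2\ge\omega_\sigma(2),\quad x_b\le(1+\zeta)x_1,\quad q\le\epsilon_*,\quad w_1,w_b\le\epsilon_*q .\tag{12}$$

Then $\pi_1\le(1+\zeta)q$, so $\omega_\sigma(2)G_1q\le g_2\le nq$. Also $|g_1|,|g_b|\le\epsilon_*q$ and $1-\pi_2=O(\epsilon_*)$. Both $x_1'=B-g_1$ and $x_b'=B-g_b$ therefore equal $g_2(1+O(\epsilon_*))$, with constants independent of $\delta$.

Fix $\epsilon_*$ small enough that both derivatives lie in $[g_2/2,2g_2]$ and $x_b'\le(1+\zeta)x_1'$. Since $\dot\theta_j=-\pi_jx_j'$ and the logit sum is constant,

$$\dot z/z=\pi_1x_1'+(n+1)q\,x_b' .$$

This lies between two positive multiples of $q^2$, while $zq=\pi_2\in[1/2,1]$. Hence there is $\Gamma\ge1$, independent of $\delta$, such that (12) implies

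$$x_1'>0,\qquad 0<x_b'\le(1+\zeta)x_1',\qquad \Gamma^{-2}\le\tfrac{d}{dt}z^2\le\Gamma^2 .\tag{13}$$

Enlarge $\Gamma$ so that the solution in Step 2 satisfies $2/\Gamma\le f\le\Gamma/2$.

**Step 4: invariance.** Consider the conditions

$$\pi_2\ge\tfrac12,\qquad \Gamma^{-1}\le f\le\Gamma,\qquad x_b\le(1+\zeta)x_1,\qquad y(t)\ge\tfrac12\max_{t'\le t}y(t').\tag{14}$$

Suppose they hold throughout $[0,t]$, with $t$ large. Every replayed checkpoint has $z(t')/z(t)\le\Gamma^2\sqrt{\epsilon_t}$. Using (10), we get

$$\rho_2\in[\tfrac12,2],\qquad \rho_b\le2\Gamma^2\sqrt{\epsilon_t},\qquad \rho_1\le8\Gamma^2\epsilon_t^{\nu}.$$

Also, $q\sqrt{1+t}\in[1/(2\Gamma),\Gamma]$. By (11), there is a time $T$, independent of $\delta$, such that (14) on $[0,t]$ implies (12) at time $t$ whenever $t\ge T$.

For small $\delta$, convergence to the solution of Step 2 and the identity $x_1=y/\delta$ make all inequalities in (14) strict on $[0,T]$. After $T$, for as long as (14) holds, (13) has the following consequences.

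- Both $x_1$ and $x_b$ increase, so $x_2$ decreases. Hence $\pi_2$ and $y$ increase.
- The quantity $(1+\zeta)x_1-x_b$ is nondecreasing.
- Both $z^2-\Gamma^{-2}(1+t)$ and $\Gamma^2(1+t)-z^2$ are nondecreasing.

No inequality in (14) can become an equality, so (14) holds for all time. It follows that $q\to0$ and $\pi_1\le(1+\zeta)q\to0$. Hence $\pi_2\to1$. ∎
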